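# Instance-Optimal Exploration for Multi-Reward Policy Evaluation and Reward-Free Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions an agent must collect, along one trajectory of an unknown communicating MDP, to evaluate given policies on given reward sets with accuracy $\epsilon$ and confidence $1-\delta$. For each MDP and each $\delta\le 1/4$, the answer to leading order in $\epsilon$ is $\Gamma_\delta/\epsilon^2$, where $\Gamma_\delta$ is the value of a Gaussian design problem. Our upper bound and local minimax lower bound are non-asymptotic and have the same leading constant. The same method characterizes reward-free exploration, where the agent must return a near-optimal policy for every reward, instance by instance and within a factor of four. Finally, under a mild span condition, we show that the non-convex characteristic time of Russo and Pacchiano (2025) is within a universal constant of an explicit convex program. Their relaxation can exceed it by a factor of order $(1-\gamma)^{-3}/\epsilon$.

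## 1. Introduction

Transitions collected in a Markov Decision Process (MDP) can be reused for many objectives. One may want the values of several policies under several rewards, or a good policy for whichever reward is specified later. In both cases the basic question is how much data a particular MDP requires, and where to collect it.

Russo and Pacchiano (2025) posed this question for multi-reward multi-policy evaluation. As $\delta\to0$, they proved a lower bound $T^\star_\epsilon\log(1/\delta)$, where $T^\star_\epsilon$ is the value of a non-convex problem. They also proved an upper bound $4U^\star_\epsilon\log(1/\delta)$, where $U^\star_\epsilon$ is a convex relaxation, and left the size of the gap open. The limit $\delta\to0$ sees only the hardest policy–reward pair, so it does not reveal the cost of handling many pairs at once.

For reward-free exploration, minimax rates and instance-dependent upper bounds are known. We know of no matching instance-wise lower bound.

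We treat the two problems together. Each has a seminorm $\Psi_P$ that measures how much a small error in the transition kernel $P$ matters. Let $\Xi_{P,n}$ be the Gaussian approximation of the error of the empirical kernel under visit counts $n$, and let $|n|$ be the total count. The complexity is
$$\Gamma_\delta(P)=\inf\big\{\mathbb E|n| :\ \mathbb P\big(\Psi_P(\Xi_{P,n})>1\big)\le\delta\big\},$$
where $n$ ranges over random counts compatible with the dynamics. We prove three results.

1. **Evaluation.** One algorithm uses $(1+o(1))\Gamma_\delta/\epsilon^2$ samples on every communicating MDP. No algorithm improves the constant on a set of MDPs of positive measure (Theorems 4.4 and 5.1, Corollary 4.5).
2. **Reward-free exploration.** The same holds with lower bound $\Gamma_\delta/(4\epsilon^2)$. Here $\Psi_P$ involves only pairs of policies that are both optimal for some reward.
3. **The characteristic time.** Under a span condition, $T^\star_\epsilon$ has a convex formula that is tight up to a universal constant, and an algorithm attains it up to a universal constant (Theorems 4.6 and 5.3).

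The lower-order terms in the first two results are polynomial in the size, horizon and diameter of the MDP. They involve no value gaps and no smallest transition probability.

## 2. Related Work

Characteristic times come from best-arm identification (Garivier and Kaufmann, 2016). They were carried to MDPs explored along one trajectory by Al Marjani et al. (2021), and to multiple rewards by Russo and Vannella (2024). Ariu et al. (2026) attain the non-convex bound for policy testing under a static allocation, as $\delta\to0$. For episodic multi-policy evaluation, Dann et al. (2023) and Chen et al. (2025) give finite-confidence upper bounds in terms of visitation probabilities.

The closest design result is due to Glynn et al. (2020). They minimize the asymptotic variance of one estimated difference of average rewards by a convex program over stationary distributions. Khamaru et al. (2021) prove local minimax bounds for one policy and one reward under uniform generative sampling. Gaussian-width designs appear in linear bandits (Katz-Samuels et al., 2020). Our lower bound follows the local Bayesian method of Hájek and Le Cam (see van der Vaart, 1998).

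Reward-free exploration was introduced by Jin et al. (2020). Worst-case rates for it and its multi-reward variants are studied by Ménard et al. (2021), Ridel and Cohen (2026), and Chen and Zhang (2026). Al-Marjani et al. (2023) give an instance-dependent upper bound based on coverage. Their lower bound concerns the coverage subproblem, and their leading term does not use the variance of the transitions. Narang et al. (2024) study differences between policies for a single reward.

## 3. Problem Setting

### 3.1 Markov Decision Processes

There are $S\ge2$ states, $A$ actions and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A kernel $P$ has one row $P_z$ for each pair $z=(s,a)$. Rewards are known functions of $z$ with values in $[0,1]$. For a stationary policy $\pi$, write
$$G^\pi_P=(I-\gamma P^\pi)^{-1},\qquad V^\pi_{P,r}=G_P^\pi r^\pi .$$
A policy is *optimal* for $(P,r)$ if it maximizes the value at every state.

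**Assumptions.** The MDP is communicating. Its diameter $D$ is the largest, over pairs of states, of the least expected time to travel from one to the other. The agent knows neither $P$ nor $D$.

**Flows.** A *flow* of $P$ is a strictly positive vector $n=(n_z)$ with $\sum_a n_{s,a}=\sum_z n_zP_z(s)$ for every $s$. Its mass is $|n|=\sum_zn_z$, and $\Omega(P)$ is the set of flows of mass one.

**Additional notation.** The letters $c,C$ denote universal positive constants, and $\asymp$ means equality up to such constants. We write $\mathrm{sp}(f)=\max f-\min f$.

### 3.2 Online Evaluation and Reward-Free Planning

Fix a finite set $\mathcal X$ of initial distributions and let $\|f\|_{\mathcal X}=\max_{\mu\in\mathcal X}|\mu^\top f|$. Taking all point masses gives the sup norm used by Russo and Pacchiano. We study two tasks.

- **Evaluation.** We are given a finite set $\Pi$ of deterministic policies and compact reward sets $\mathcal R_\pi$. An answer is a family of vectors $\hat V^\pi_r$. Its loss in $P$ is $\sup_{\pi\in\Pi,r\in\mathcal R_\pi}\|\hat V^\pi_r-V^\pi_{P,r}\|_{\mathcal X}$.
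- **Planning** (reward-free exploration). An answer assigns a stationary, possibly randomized policy $\hat\pi_r$ to every $r\in[0,1]^{SA}$. Its loss in $P$ is $\sup_r\|V^\star_{P,r}-V^{\hat\pi_r}_{P,r}\|_{\mathcal X}$.

Set $\lambda=1$ for evaluation and $\lambda=2$ for planning. The *plug-in answer* of a kernel $Q$ consists of the values, or of deterministic optimal policies, computed in $Q$.

An algorithm follows one trajectory from an arbitrary state, stops after $\tau$ transitions, and returns an answer. It may use randomness. It is **$(\epsilon,\delta)$-PAC** if, on every communicating MDP, it stops almost surely and its loss exceeds $\epsilon$ with probability at most $\delta$. Throughout, $0<\epsilon\le H$ and $0<\delta\le1/4$.

## 4. Minimal Sample Complexity through Gaussian Designs

### 4.1 Geometry of the Alternative Models

A *direction* is an $SA\times S$ matrix $E$ with zero row sums. Let $\|E\|=\max_z\|E_z\|_1$. The derivative of the value in direction $E$ is
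$$\dot V^\pi_{P,r}[E]=\gamma G^\pi_PE^\pi V^\pi_{P,r}.$$
Define the seminorm
$$\Psi_P(E)=\begin{cases}\displaystyle\sup_{\pi\in\Pi,\,r\in\mathcal R_\pi}\big\|\dot V^\pi_{P,r}[E]\big\|_{\mathcal X}&\text{for evaluation},\\[3mm]\displaystyle\sup_{r\in[0,1]^{SA}}\ \max_{\pi,\pi'\text{ optimal for }(P,r)}\big\|\dot V^\pi_{P,r}[E]-\dot V^{\pi'}_{P,r}[E]\big\|_{\mathcal X}&\text{for planning},\end{cases}$$
where $\pi,\pi'$ are deterministic. Up to a second-order error, this seminorm decides which nearby models can share an answer.

> **Lemma 4.1.** Let $P,Q$ be kernels and $e=\|Q-P\|$. For both tasks:
>
> (a) $\Psi_P(E)\le2H^2\|E\|$ and $|\Psi_Q(E)-\Psi_P(E)|\le6H^3e\|E\|$ for every direction $E$.
>
> (b) The plug-in answer of $Q$ has loss at most $\Psi_P(Q-P)+12H^4e^2$ in $P$.
>
> (c) If some answer has loss at most $\epsilon$ in both $P$ and $Q$, then $\Psi_P(Q-P)\le2\lambda\epsilon+5H^3e^2$.

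The proof is in Appendix B.1. For one reward, the set of optimal policies is discontinuous in $P$. With all rewards available, a small change of reward turns any near-tie into an exact tie. This is why no gap assumption is needed.

Let $\xi=(\xi_z)_z$ be a standard Gaussian vector in $\mathbb R^{S^2A}$. For positive counts $n$, let $\Xi_{P,n}=\Xi_{P,n}(\xi)$ be the direction with rows
$$n_z^{-1/2}\Big(\sqrt{P_z}\circ\xi_z-\langle\sqrt{P_z},\xi_z\rangle P_z\Big),$$
where $\circ$ is the entrywise product. This row has the covariance of the empirical distribution of $n_z$ draws from $P_z$.

A *design* is a random flow $n$ of $P$, independent of $\xi$. Its *cost* is $\mathbb E|n|$, and its *risk at level $\epsilon$* is $\mathbb P(\Psi_P(\Xi_{P,n})>\epsilon)$. For $t\in(0,1)$, let $\Gamma_t(P)$ be the infimum cost of a design with risk at most $t$ at level one. By scaling, the infimum at level $\epsilon$ is $\Gamma_t(P)/\epsilon^2$.

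To see how $\Gamma_\delta$ scales, put
$$w(n)=\mathbb E\,\Psi_P(\Xi_{P,n}),\qquad v(n)=\max_{\|\xi\|_2\le1}\Psi_P(\Xi_{P,n}(\xi))^2,$$
and let $w^\star,v^\star$ be their infima over $\Omega(P)$. Explicitly,
$$v(n)=\sup\sum_z\frac{\gamma^2d(z)^2\,\mathrm{Var}_{P_z}(V)}{n_z}.$$
For evaluation, $d$ is the discounted occupancy $d^\pi_\mu$ and $V=V^\pi_{P,r}$. For planning, $d=d^\pi_\mu-d^{\pi'}_\mu$ and $V=V^\star_{P,r}$. The supremum is over the same indices as in $\Psi_P$.

> **Proposition 4.2.** We have $\Gamma_\delta\asymp (w^\star)^2+v^\star\log(1/\delta)$. Moreover, $|\Gamma_{(1+x)\delta}-\Gamma_\delta|\le C|x|\,\Gamma_\delta$ for $|x|\le1/2$.

The second term is the cost of the hardest single query. The first is the cost of answering all queries together, and it is invisible when $\delta\to0$.

**Example 4.3.** Take one action, uniform transitions, $\gamma\ge1/2$, all rewards and all initial states. For evaluation,
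$$\Gamma_\delta\asymp(S+H^2)\big(S+\log(1/\delta)\big).$$
At constant confidence, this is $S$ times the variance term. Proofs of the proposition and the example are in Appendix B.2.

For planning from all initial states with $A\ge2$, we have $v^\star>0$ unless $P$ is deterministic. Indeed, suppose $0<P_z(y)<1$, and let $V=H/2+\mathbf 1_{\{y\}}/4$. The reward $r(s,a)=V(s)-\gamma P_{s,a}^\top V$ lies in $[0,1]$, makes every policy optimal, and has $\mathrm{Var}_{P_z}(V)>0$.

### 4.2 Sample Complexity Lower Bound

Fix a tolerance $\alpha\in(0,1/20]$ and a sufficiently large universal constant $C_0$. For $\bar D\ge1$, define
$$\beta(\bar D)=2S^2A+4\log\frac{H\bar D^4}{\alpha\delta\epsilon},\qquad m(\bar D)=C_0\,\beta(\bar D)\left(\frac{H^4}{\alpha\epsilon}+\frac{S^2\bar D^2}{\alpha^2}\right).$$
Let $\mathcal D_m$ be the law of a kernel $Q$ with independent rows $Q_z\sim\mathrm{Dirichlet}(mP_z)$. Such a $Q$ has the same support as $P$.

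> **Theorem 4.4.** Let $P$ be communicating, $m\ge m(D)$, and let $\mathcal B$ be a measurable set of kernels with $\mathcal D_m(\mathcal B)\ge1-\alpha\delta$. Every $(\epsilon,\delta)$-PAC algorithm satisfies
> $$\sup_{Q\in\mathcal B}\mathbb E_Q[\tau]\ \ge\ (1-C\alpha)\frac{\Gamma_\delta(P)}{\lambda^2\epsilon^2}-4DSA\,m .$$

By Lemma B.1, $\mathcal B$ can be a ball of radius $C\sqrt{\beta(D)/m}$ around $P$, which shrinks with $\epsilon$. The bound is local because an algorithm can be tuned to one favored kernel. Such tuning helps only on a null set.

> **Corollary 4.5.** Fix $\delta$, a communicating support pattern, and an $(\epsilon,\delta)$-PAC algorithm for each $\epsilon$. For Lebesgue-almost every $P$ with that support,
> $$\limsup_{\epsilon\to0}\epsilon^2\,\mathbb E_P[\tau]\ge\Gamma_\delta(P)/\lambda^2 .$$

Both statements are proved in Appendix B.4.

### 4.3 A Tight Relaxation of the Characteristic Time

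We now fix $\epsilon$ and consider evaluation in the sup norm. Russo and Pacchiano define
$$T_\epsilon(\omega;P)^{-1}=\inf_Q\sum_z\omega_z\,\mathrm{KL}(P_z,Q_z),\qquad T^\star_\epsilon=\inf_{\omega\in\Omega(P)}T_\epsilon(\omega;P).$$
Here $Q$ ranges over kernels with $P\ll Q$ and $\|V^\pi_{Q,r}-V^\pi_{P,r}\|_\infty>2\epsilon$ for some $\pi\in\Pi$, $r\in\mathcal R_\pi$. They bound $T_\epsilon$ by
$$U_\epsilon(\omega;P)=\max_{\pi,r,s,y}\frac{\gamma^2H^2\rho^\pi_r(s,y)^2}{2\epsilon^2\,\omega_{s,\pi(s)}},\qquad \rho^\pi_r(s,y)=V^\pi_{P,r}(y)-P_{s,\pi(s)}^\top V^\pi_{P,r}.$$
We use instead the following function, which is also convex in $\omega$:
$$J_\epsilon(\omega;P)=\max_{\pi,r}\left[\max_x\sum_s\frac{\gamma^2G^\pi_P(x,s)^2\,\mathrm{Var}_{P_{s,\pi(s)}}(V^\pi_{P,r})}{\epsilon^2\,\omega_{s,\pi(s)}}+\Big(1+\frac{\gamma\,\mathrm{sp}(V^\pi_{P,r})}{\epsilon}\Big)\max_s\frac{G^\pi_P(s,s)}{\omega_{s,\pi(s)}}\right].$$
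The first term is a variance. The second is the cost of ruling out a rare transition that has not been observed.

> **Theorem 4.6.** For every kernel $P$ and positive $\omega$, we have $T_\epsilon(\omega;P)\le64\,J_\epsilon(\omega;P)$. Suppose also that
> $$\text{each }\pi\in\Pi\text{ has a reward }r\in\mathcal R_\pi\text{ with }\gamma\,\mathrm{sp}(V^\pi_{P,r})\ge16\epsilon.\tag{1}$$
> Then $T_\epsilon(\omega;P)\asymp J_\epsilon(\omega;P)$ and $U_\epsilon(\omega;P)\le(8H^3/\epsilon)\,T_\epsilon(\omega;P)$. For every integer $H\ge2$ and $\epsilon\le H/100$, there is an instance satisfying (1) with $U_\epsilon/T_\epsilon\asymp H^3/\epsilon$ for all $\omega$.

Condition (1) is a stronger, per-policy form of the deviation assumption in their lower bound. When $\mathcal R_\pi$ contains all rewards, it holds for $\epsilon\le\gamma/32$, because $\mathrm{sp}(r^\pi)\le2\,\mathrm{sp}(V^\pi_{P,r})$. The proof is in Appendix B.5.

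## 5. Design-and-Collect for Evaluation and Planning

The algorithm learns a rough model, solves the design problem in that model, and collects the prescribed samples.

**Pilot.** For $\bar D=2,4,8,\dots$, run the following round with fresh data and $m=m(\bar D)$. The round follows the known-state method of Kearns and Singh (2002).

1. Give each pair an independent $\mathrm{Poisson}(m)$ quota. A pair becomes *known* when its quota of transitions has been recorded. Its row $\tilde P_z$ is then their empirical distribution, or is arbitrary if the quota is zero.
2. Make up to $\lceil20SAm\rceil$ excursions. An excursion ends when it plays an unknown pair, or after $2\bar D+1$ steps. It follows the finite-horizon policy that maximizes the probability of playing an unknown pair, computed from the known rows.
3. Accept the round, and end the pilot, if all pairs are known and $\tilde P$ has diameter at most $2\bar D$.

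**Design.** Choose a design for $\tilde P$ whose risk at level $(1-\alpha)\epsilon$ is at most $(1-3\alpha)\delta$ and whose cost is at most
$$(1+\alpha)\,\frac{\Gamma_{(1-4\alpha)\delta}(\tilde P)}{(1-\alpha)^2\epsilon^2}+1 .$$
Draw a flow from it. Add a flow of $\tilde P$ with all entries at least $m$ and mass at most $3\bar DSAm$, which Lemma B.2 provides. Call the sum $n$, and draw new independent quotas $N_z\sim\mathrm{Poisson}(n_z)$.

**Sampling rule.** Treat the states $x$ in a fixed order. While some action at $x$ has unused quota, repeat two steps.

1. Travel to $x$ with a shortest-path policy of $\tilde P$, without recording.
2. As long as the current state has an action with unused quota, play such an action and record the transition.

**Stopping rule.** When all quotas are filled, return the plug-in answer of the empirical kernel $\hat P$ of these new records. If collection would exceed $2|n|/(\alpha\delta)$ steps, stop and return any answer.

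> **Theorem 5.1.** For both tasks, Design-and-Collect is $(\epsilon,\delta)$-PAC. On every communicating MDP,
> $$\mathbb E_P[\tau]\le(1+C\alpha)\frac{\Gamma_\delta(P)}{\epsilon^2}+C\,DSA\,m(D).$$

The proof is in Appendix C.1. The additive term has the same form as in Theorem 4.4. For small $\epsilon$, the choice $\alpha=\sqrt\epsilon$ gives
$$\mathbb E_P[\tau]\le\Gamma_\delta(P)/\epsilon^2+\tilde O(\epsilon^{-3/2}).$$
The remainder is linear in $\log(1/\delta)$. Hence, when $v^\star>0$, its relative size tends to zero uniformly in $\delta$.

> **Proposition 5.2.** For both tasks, the flows with risk at most a given $t$ form a convex set. For evaluation, suppose linear optimization oracles over the sets $\mathcal R_\pi$ are available. Then the design step has a randomized implementation that preserves Theorem 5.1. Its number of arithmetic operations and oracle calls is polynomial in $S,A,|\Pi|,|\mathcal X|,\bar D,1/\alpha,1/\delta$ and $\log(H/\epsilon)$.

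For planning, $\Psi_P$ can be computed by linear programs over pairs of policies. We do not claim polynomial time in that case.

For fixed $\epsilon$ and very small $\delta$, a simpler algorithm based on $J_\epsilon$ applies. It is described in Appendix C.3.

> **Theorem 5.3.** For evaluation in the sup norm, there is an $(\epsilon,\delta)$-PAC algorithm that only evaluates and minimizes $J_\epsilon$ and satisfies
> $$\limsup_{\delta\to0}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}\le C\inf_{\omega\in\Omega(P)}J_\epsilon(\omega;P).$$
> Under (1), the right side is at most $C\,T^\star_\epsilon$.

**Episodic MDPs.** Theorems 4.4 and 5.1 also hold for layered episodic MDPs with $H$ layers in which every state is reachable. Let the last layer lead back to the initial state, and replace $\gamma$ by $0$ on the last layer and by $1$ elsewhere. The proof of Lemma 4.1 uses only the Bellman equation, the bound $\|G^\pi_P\|_\infty\le H$, and the fact that directions annihilate the value of a constant reward. These remain true, and every kernel constructed in the proofs can be taken to respect the layers.

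## 6. Conclusions

One Gaussian design problem gives the exact leading sample complexity of multi-reward multi-policy evaluation at every $\delta\le1/4$. It also gives that of reward-free exploration within a factor of four. Under the span condition, the non-convexity of the characteristic time costs only a universal constant.

The lower-order terms are large and have not been optimized, and we report no experiments. For planning, the exact constant and an efficient design remain open.

# Appendix

## A. Additional Notation and Standard Facts

Let $h(P,Q)=\max_z\|\sqrt{P_z}-\sqrt{Q_z}\|_2$, so that $\|P-Q\|\le2h(P,Q)$. We write $n\ge m$ when every entry of $n$ is at least $m$. We use four standard facts.

**(F1)** Since $\mathbb E e^{\|\xi\|_2^2/4}=2^{S^2A/2}$,
$$\mathbb P\big(\|\xi\|_2^2>\beta(\bar D)\big)\le p(\bar D):=\frac{\alpha\delta\epsilon}{H\bar D^4}\le\alpha\delta.$$

**(F2)** By Anderson's inequality, $\Psi_P(\Xi_{P,n})$ is stochastically nonincreasing in each $n_z$.

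**(F3)** If a Borel set $\mathcal K$ contains $(\xi-\xi')/2$ for all $\xi,\xi'$ in a Borel set $\mathcal E$, then $\mathcal K$ has at least the Gaussian measure of $\mathcal E$. This follows from log-concavity and symmetry of the Gaussian measure.

**(F4)** The Komlós–Major–Tusnády quantile inequality (see Mason and Zhou, 2012). Let $Y$ be a sum of $k$ i.i.d. Poisson or exponential variables of mean one. Couple it with a standard normal $g$ through their quantiles. Then $|Y-k-\sqrt k\,g|\le C(1+(Y-k)^2/k)$ whenever $|Y-k|\le ck$.

For $\beta=\beta(\bar D)$ and $m\ge m(\bar D)$, taking $C_0$ large ensures
$$CH^4\beta/m\le\alpha\epsilon/2,\qquad C\sqrt{\beta/m}\le\alpha/(S\bar D)\tag{2}$$
for each of the finitely many constants $C$ to which we apply (2).

## B. Theoretical Results

### B.1 Proof of Lemma 4.1

Let $\sigma$ be any stationary policy and $r$ any reward in $[0,1]$. The identity $G^\sigma_Q-G^\sigma_P=\gamma G^\sigma_Q(Q-P)^\sigma G^\sigma_P$ gives
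$$\begin{gathered}\|G_Q^\sigma-G_P^\sigma\|_\infty\le H^2e,\qquad\|V^\sigma_{Q,r}-V^\sigma_{P,r}\|_\infty\le H^2e,\\ \big\|V^\sigma_{Q,r}-V^\sigma_{P,r}-\dot V^\sigma_{P,r}[Q-P]\big\|_\infty\le H^3e^2.\end{gathered}\tag{3}$$
Also $\|\dot V^\sigma_{P,r}[E]\|_\infty\le H^2\|E\|$, which proves the first part of (a).

**Evaluation.** The first two bounds in (3) give $\|\dot V^\pi_{Q,r}[E]-\dot V^\pi_{P,r}[E]\|_\infty\le2H^3e\|E\|$, and hence (a). The third gives (b). It also gives (c), because a common answer forces the values in $P$ and $Q$ to be within $2\epsilon$.

**Planning.** Suppose $\pi,\pi'$ are optimal for $(P,r')$, where $r'$ has values in $[-\eta,1+\eta]$. They are also optimal for $(r'+\eta)/(1+2\eta)$, which has values in $[0,1]$. Since $E\mathbf 1=0$,
$$\big\|\dot V^\pi_{P,r'}[E]-\dot V^{\pi'}_{P,r'}[E]\big\|_{\mathcal X}\le(1+2\eta)\Psi_P(E)\le\Psi_P(E)+4\eta H^2\|E\|.\tag{4}$$

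*(a)* Let $\pi,\pi'$ be optimal for $(Q,r)$, with value $V$. Put $r'=r+\gamma(Q-P)V$. Then $r'+\gamma PV=r+\gamma QV$, so $\pi,\pi'$ are optimal for $(P,r')$ with the same value $V$. By (3), passing from $(Q,r)$ to $(P,r')$ changes each of the two derivatives by at most $H^3e\|E\|$. Apply (4) with $\eta=He$, and then exchange $P$ and $Q$.

*(b)* Fix $r$ and let $E=Q-P$. Let $\pi$ be optimal for $(P,r)$, with value $V$, and let $\hat\pi$ be optimal for $(Q,r)$. The regret $R=V-V^{\hat\pi}_{P,r}$ satisfies
$$0\le R\le(V^{\hat\pi}_{Q,r}-V^{\hat\pi}_{P,r})-(V^\pi_{Q,r}-V^\pi_{P,r}).$$
By (3), $\|R\|_\infty\le2H^2e$ and $R\le\dot V^{\hat\pi}_{P,r}[E]-\dot V^\pi_{P,r}[E]+2H^3e^2$.

Define $r'$ by raising $r(s,\hat\pi(s))$ to $V(s)-\gamma P_{s,\hat\pi(s)}^\top V$ at every $s$. The increase is $((I-\gamma P^{\hat\pi})R)(s)\in[0,R(s)]$. Both $\pi$ and $\hat\pi$ are optimal for $(P,r')$, with value $V$. The derivative for $\pi$ is unchanged. The derivative for $\hat\pi$ changes by $\gamma G_P^{\hat\pi}E^{\hat\pi}R$, of norm at most $2H^3e^2$. Now (4), with $\eta=2H^2e$, gives
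$$\|R\|_{\mathcal X}\le\Psi_P(E)+(8H^4+4H^3)e^2.$$

*(c)* Let $E=Q-P$ and $M=(P+Q)/2$. Let $\pi,\pi'$ be optimal for $(M,r)$, with value $V$. Let $\sigma$ be the policy that the common answer assigns to $r$. For $\mu\in\mathcal X$,
$$\mu^\top(V^\pi_{Q,r}+V^{\pi'}_{P,r})\le2\epsilon+\mu^\top(V^\sigma_{Q,r}+V^\sigma_{P,r}).$$
Expand the four values around $M$ using (3). The linear terms for $\sigma$ cancel, and $V^\sigma_{M,r}\le V$. Therefore
$$V^\sigma_{Q,r}+V^\sigma_{P,r}\le2V+\tfrac12H^3e^2,$$
$$V^\pi_{Q,r}+V^{\pi'}_{P,r}\ge2V+\tfrac12\big(\dot V^\pi_{M,r}[E]-\dot V^{\pi'}_{M,r}[E]\big)-\tfrac12H^3e^2 .$$
The same holds with $\pi,\pi'$ exchanged, so $\Psi_M(E)\le4\epsilon+2H^3e^2$. By (a), $\Psi_P(E)\le\Psi_M(E)+3H^3e^2$. ∎

### B.2 Proofs of Proposition 4.2 and Example 4.3

The map $\xi\mapsto\Psi_P(\Xi_{P,n}(\xi))$ is a seminorm with Lipschitz constant $\sqrt{v(n)}$. It dominates $\sqrt{v(n)}\,|\langle u,\xi\rangle|$ for some unit vector $u$.

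For the upper bound, let $\omega$ be the average of near-minimizers of $w$ and $v$. By monotonicity and scaling, averaging loses at most a factor of two in $w^2$ and in $v$. By Gaussian concentration, the flow $\big(w(\omega)+\sqrt{2v(\omega)\log(1/\delta)}\big)^2\omega$ has risk at most $\delta$.

For the lower bound, take a design of risk at most $\delta$. With probability at least $1/2$, it draws a flow $n$ whose own risk is at most $2\delta\le1/2$. For that flow, the one-dimensional domination gives $v(n)\le C/\log(1/\delta)$. The median of the seminorm is at most one, so $w(n)\le1+C\sqrt{v(n)}\le C$. By scaling, $|n|\ge c\max\{(w^\star)^2,v^\star\log(1/\delta)\}$.

In particular $\Gamma_{\delta/2}\le C\Gamma_\delta$. The function $t\mapsto\Gamma_t$ is nonincreasing, and it is convex because designs can be mixed. Hence $|\Gamma_{(1+x)\delta}-\Gamma_\delta|\le2|x|(\Gamma_{\delta/2}-\Gamma_\delta)\le C|x|\Gamma_\delta$. ∎

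In Example 4.3, the only flow of mass one is uniform, $G=I+(\gamma H/S)\mathbf 1\mathbf 1^\top$, and $V-r$ is constant. The derivative at state $x$ is therefore $\gamma\langle r,Z_x-\bar Z_x\mathbf 1\rangle$. Here $Z_x=\sum_sG(x,s)\xi_s\sim N(0,a^2I)$, $\bar Z_x$ is the mean of its entries, and $a^2\asymp1+H^2/S$. Its largest absolute value over $r$ is $\frac\gamma2\|Z_x-\bar Z_x\mathbf 1\|_1$. So $v^\star\asymp a^2S$. Also $w^\star\asymp aS$, since the maximum over $x$ adds at most $Ca\sqrt{S\log S}$ to the mean. ∎

### B.3 Gaussian Approximation and Flows

For $n\ge m$ and $\|\xi\|_2^2\le\beta$, Cauchy–Schwarz gives
$$\|\Xi_{P,n}\|\le2\sqrt{\beta/m},\qquad\|\Xi_{P,n}-\Xi_{Q,n}\|\le4h(P,Q)\sqrt{\beta/m}.\tag{5}$$

The next lemma covers empirical kernels and Dirichlet kernels at the same time.

> **Lemma B.1.** There is a universal $c_1$ with the following property. Let $\beta\ge S^2A$ and $n\ge m\ge c_1\beta$. Let $Y_{z,y}$ be independent with means $n_zP_z(y)$, either all Poisson or all Gamma with unit scale. Put $Q_z=Y_z/\sum_yY_{z,y}$. Then $Y$ can be realized as a function of $\xi$ such that, whenever $\|\xi\|_2^2\le\beta$,
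> $$\tfrac12n_z\le\sum_yY_{z,y}\le2n_z,\qquad h(P,Q)\le c_1\sqrt{\beta/m},\qquad\|Q-P-\Xi_{P,n}\|\le c_1\beta/m .$$

*Proof.* Consider one variable $Y$ of mean $\ell$, coupled with a standard normal $g$ through their quantiles. We claim
$$|Y-\ell-\sqrt\ell\,g|\le C(1+g^2).\tag{6}$$
First let $\ell$ be a positive integer. Both Gaussian tails at $g$ are at least $e^{-C(1+g^2)}$. Bernstein's inequality therefore gives $|Y-\ell|\le C\big(\sqrt{\ell(1+g^2)}+1+g^2\big)$. If $1+g^2\le c'\ell$ for a small constant $c'$, then (F4) yields (6). Otherwise every term on the left of (6) is $O(1+g^2)$. The case $\ell=0$ is trivial. For general $\ell$, the variable $Y$ lies between the variables of means $\lfloor\ell\rfloor$ and $\lceil\ell\rceil$ coupled to the same $g$, and (6) follows.

We have $(\sqrt Y-\sqrt\ell)^2\le\min\{|Y-\ell|,(Y-\ell)^2/\ell\}$. By (6), this is at most $C(1+g^2)$: use the first bound if $\ell\le1+g^2$ and the second otherwise.

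Apply the coupling to each coordinate and fix a row, dropping $z$. Summing over $y$ gives $\|\sqrt{Y/n}-\sqrt P\|_2\le C\sqrt{\beta/n}$. Normalizing $\sqrt{Y/n}$ to a unit vector at most doubles this distance, which proves the bound on $h$.

Let $a=Y-nP$ and $\bar a=\sum_ya_y$. By (6), $\|a-\sqrt{nP}\circ\xi\|_1\le C\beta$. For $c_1$ large, it follows that $\|a\|_1\le2\sqrt{n\beta}\le n/2$, which bounds the row total. Finally,
$$Q-P=\frac{a-\bar aP}{n+\bar a}.$$
Replacing the denominator by $n$, and then $a$ by $\sqrt{nP}\circ\xi$, each changes this vector by at most $C\beta/n$ in $\ell_1$. The result is the row of $\Xi_{P,n}$. ∎

Define the imbalance $\partial_Pn(s)=\sum_an_{s,a}-\sum_zn_zP_z(s)$. It satisfies $\|\partial_Pn\|_1\le2|n|$ and $\|\partial_Pn-\partial_Qn\|_1\le|n|\,\|P-Q\|$.

> **Lemma B.2.** (i) If $P$ has diameter at most $D$ and $n>0$, there is a flow $n^+\ge n$ of $P$ with $|n^+|\le|n|+\frac D2\|\partial_Pn\|_1$.
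>
> (ii) Suppose a stationary policy reaches $y$ from every state in expected time at most $T$ under $P$. If $\|P-Q\|\le1/T$, it does so in expected time at most $2T$ under $Q$.

*Proof.* (i) The expected visit counts of a shortest trip from $x$ to $y$ have mass at most $D$ and imbalance $\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}}$. The zero-sum vector $-\partial_Pn$ is a nonnegative combination of such imbalances with total weight $\frac12\|\partial_Pn\|_1$. Add the corresponding counts to $n$.

(ii) Let $t$ be the vector of expected hitting times of the policy $\sigma$ under $P$. Away from $y$, we have $Q^\sigma t\le P^\sigma t+\frac12=t-\frac12$. The drift criterion bounds the hitting times under $Q$ by $2t$. ∎

> **Lemma B.3.** Let $\beta=\beta(\bar D)$ and $m=m(\bar D)$. Suppose $P$ is communicating, $Q$ has diameter at most $2\bar D$, and $h(P,Q)\le c_1\sqrt{\beta/m}$. Then, for $n\ge m$ and $\|\xi\|_2^2\le\beta$,
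> $$|\Psi_P(\Xi_{P,n})-\Psi_Q(\Xi_{Q,n})|\le\alpha\epsilon/2.\tag{7}$$
> Moreover,
> $$\frac{\Gamma_{(1-4\alpha)\delta}(Q)}{(1-\alpha)^2\epsilon^2}\le(1+C\alpha)\frac{\Gamma_\delta(P)}{\epsilon^2}+3\bar DSAm.\tag{8}$$

*Proof.* Inequality (7) follows from Lemma 4.1(a), (5) and (2).

Take a design $n$ for $P$ with risk at most $(1-5\alpha)\delta$ at level $(1-2\alpha)\epsilon$. By (2), $\|P-Q\|\le\alpha/\bar D$. Lemma B.2 therefore extends $n+m\mathbf 1$ to a flow of $Q$ with mass at most $(1+\alpha)|n|+3\bar DSAm$. By (F2), (7) and (F1), the resulting design for $Q$ has risk at most $(1-4\alpha)\delta$ at level $(1-\alpha)\epsilon$. Take the infimum over $n$ and apply Proposition 4.2. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

Let $\beta=\beta(D)$. Draw $Q\sim\mathcal D_m$ and run the algorithm on $Q$. Let $\mathcal F$ be generated by the stopped trajectory and the algorithm's randomness.

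**Part 1: the posterior.** Let $N_{z,y}$ count the observed transitions, and put
$$n_z=m+\sum_yN_{z,y},\qquad\bar P_z(y)=\frac{mP_z(y)+N_{z,y}}{n_z}.$$
For any sampling and stopping rules, the likelihood is proportional to $\prod_{z,y}Q_z(y)^{N_{z,y}}$. So, given $\mathcal F$, the rows of $Q$ are independent with laws $\mathrm{Dirichlet}(n_z\bar P_z)$.

Apply the Gamma case of Lemma B.1 to the prior and to the posterior. By (F1) and the triangle inequality, the $\mathcal F$-measurable event
$$\mathcal G=\big\{h(P,\bar P)\le2c_1\sqrt{\beta/m}\big\}$$
has probability at least $1-2\alpha\delta$.

**Part 2: the posterior error controls the Gaussian risk.** Let $q$ be the posterior probability that the loss exceeds $\epsilon$. The PAC property gives $\mathbb Eq\le\delta$.

Condition on $\mathcal F$, assume $\mathcal G$, and represent the posterior as $Q(\xi)$ by Lemma B.1. Let $\mathcal E$ be the set of $\xi$ with $\|\xi\|_2^2\le\beta$ for which the returned answer has loss at most $\epsilon$ in $Q(\xi)$. Its Gaussian measure is at least $1-q-\alpha\delta$.

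For $\xi,\xi'\in\mathcal E$, both $Q(\xi)$ and $Q(\xi')$ are within $C\sqrt{\beta/m}$ of $P$. Lemma 4.1(c) and (a) give
$$\Psi_P\big(Q(\xi)-Q(\xi')\big)\le2\lambda\epsilon+CH^4\beta/m .$$
By Lemma B.1 at $\bar P$ and by (5), $Q(\xi)-Q(\xi')$ is within $C\beta/m$ of $\Xi_{P,n}(\xi-\xi')$. With (2), this yields
$$\Psi_P\Big(\Xi_{P,n}\big(\tfrac{\xi-\xi'}2\big)\Big)\le\epsilon':=(1+\alpha)\lambda\epsilon .$$
By (F3), on $\mathcal G$ we have
$$\mathbb P_\xi\big(\Psi_P(\Xi_{P,n})>\epsilon'\big)\le q+\alpha\delta.\tag{9}$$

**Part 3: the counts define a design.** Along a trajectory, arrivals and departures balance except at its two endpoints. Hence $\|\partial_{\bar P}n\|_1\le2SAm+2$. On $\mathcal G$, (2) gives $\|P-\bar P\|\le\alpha/D$. Since $|n|=\tau+SAm$, Lemma B.2 yields a flow $n^+\ge n$ of $P$ with
$$|n^+|\le(1+\alpha)\tau+4DSAm .$$

Consider the random flow equal to $n^+$ on $\mathcal G\cap\{Q\in\mathcal B\}$, and to a flow of arbitrarily small mass otherwise. Its law is a design for $P$. By (9) and (F2), its risk at level $\epsilon'$ is at most $\delta+\alpha\delta+3\alpha\delta$. Therefore
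$$\frac{\Gamma_{(1+4\alpha)\delta}(P)}{(1+\alpha)^2\lambda^2\epsilon^2}\le(1+\alpha)\sup_{Q\in\mathcal B}\mathbb E_Q[\tau]+4DSAm .$$
Proposition 4.2 completes the proof of the theorem. ∎

**Proof of the corollary.** Let $\tau_k$ be the stopping time at accuracy $1/k$. For rational $b$ and integer $k_0$, let $\mathcal B_{b,k_0}$ be the set of kernels $Q$ with the given support such that $\mathbb E_Q[\tau_k]\le bk^2$ for all $k\ge k_0$.

Every $P$ violating the corollary lies in one of these countably many measurable sets, with $b<\Gamma_\delta(P)/\lambda^2$. If the violating kernels do not form a null set, then one of them, $P$, is a Lebesgue density point of its set $\mathcal B$.

After centering at $P$ and scaling by $\sqrt m$, the law $\mathcal D_m$ converges in total variation to a nondegenerate Gaussian law on the directions with that support. Hence $\mathcal D_m(\mathcal B)\to1$. Apply Theorem 4.4 with fixed $\alpha$, $\epsilon=1/k$ and $m=m(D)$, which tends to infinity and is $o(k^2)$. We get $b\ge(1-C\alpha)\Gamma_\delta(P)/\lambda^2$, a contradiction for small $\alpha$. ∎

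### B.5 Proof of Theorem 4.6

Fix $(\pi,r)$ and suppress them, so that $P$ and $Q$ are $S\times S$ matrices and $\omega_s=\omega_{s,\pi(s)}$. Write $G=G_P$, $V=V_P$, $h_s=\|\sqrt{Q_s}-\sqrt{P_s}\|_2$ and $\sigma_s^2(f)=\mathrm{Var}_{P_s}(f)$. Recall that $G(x,s)\le G(s,s)$ and $h_s^2\le\mathrm{KL}(P_s,Q_s)$.

The bounds (3) lose powers of $H$. We avoid this loss by using the norm $\|u\|_*=\|G|u|\|_\infty$.

> **Lemma B.4.** Let $\theta=\sum_sG(s,s)h_s^2\le1/64$ and $u_0=\gamma(Q-P)V$. Then
> $$\|V_Q-V-Gu_0\|_\infty\le8\sqrt\theta\,\|u_0\|_*.$$

*Proof.* Entrywise, $Q_s-P_s=2(\sqrt{Q_s}-\sqrt{P_s})\sqrt{P_s}+(\sqrt{Q_s}-\sqrt{P_s})^2$. Centering $f$ at $P_s^\top f$ gives
$$|(Q_s-P_s)^\top f|\le2h_s\sigma_s(f)+h_s^2\,\mathrm{sp}(f).\tag{10}$$

Let $f=Gu$, so that $\gamma Pf=f-u$ and $\|f\|_\infty\le\|u\|_*$. As in the total-variance argument of Azar et al. (2013), entrywise,
$$\gamma^2\sigma^2(f)=\gamma^2Pf^2-(f-u)^2\le-(I-\gamma P)f^2+2fu .$$
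Applying $G$ gives $\sum_sG(x,s)\gamma^2\sigma_s^2(f)\le2\|u\|_*^2$ for all $x$.

Let $K=\gamma(Q-P)G$. By (10) and Cauchy–Schwarz,
$$\|Ku\|_*\le(2\sqrt{2\theta}+2\theta)\|u\|_*\le4\sqrt\theta\,\|u\|_*\le\tfrac12\|u\|_* .$$
Since $I-\gamma Q=(I-K)(I-\gamma P)$, we have $V_Q-V=G(I-K)^{-1}u_0$. Summing the Neumann series proves the lemma. ∎

Put
$$v=\max_x\sum_s\frac{\gamma^2G(x,s)^2\sigma_s^2(V)}{\omega_s},\qquad\kappa=\max_s\frac{G(s,s)}{\omega_s},\qquad b=\gamma\,\mathrm{sp}(V)\,\kappa .$$
The bracket in $J_\epsilon$ equals $v/\epsilon^2+\kappa+b/\epsilon$. If $\sum_s\omega_s\mathrm{KL}(P_s,Q_s)\le k$, then (10) and Cauchy–Schwarz give
$$\theta\le k\kappa,\qquad\|u_0\|_*\le2\sqrt{kv}+kb.\tag{11}$$

**Upper bound.** If $k\le1/(64J_\epsilon)$, then $\theta\le1/64$ and $\|u_0\|_*<\epsilon$. Lemma B.4 gives $\|V_Q-V\|_\infty\le2\|u_0\|_*<2\epsilon$. Hence $T_\epsilon\le64J_\epsilon$.

**Rare transitions.** Assume (1). Fix $\pi$ and take the reward whose value has the largest span $\Delta$, so $\gamma\Delta\ge16\epsilon$. Fix $s$, put $g=G(s,s)\ge1$, and choose $y$ with $|\rho(s,y)|\ge\Delta/2$. Change only row $s$, to
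$$Q_s=(1-\eta)P_s+\eta\mathbf 1_{\{y\}},\qquad\eta=\frac{8\epsilon}{g\gamma\Delta}\le\frac1{2g}.$$
Then $\mathrm{KL}(P_s,Q_s)\le-\log(1-\eta)\le2\eta$.

We have $1/g=1-\gamma P_s^\top\phi$, where $\phi(x)$ is the expected discount accrued until the chain first hits $s$ from $x$. The vector $\phi$ does not depend on row $s$. Thus $1/G_Q(s,s)\le1/g+\eta\le3/(2g)$, and
$$|V_Q(s)-V(s)|=G_Q(s,s)\,\gamma\eta\,|\rho(s,y)|\ge8\epsilon/3 .$$
So $Q$ is an alternative model. Maximizing over $s$ gives
$$T_\epsilon\ge\kappa\gamma\Delta/(16\epsilon).\tag{12}$$
In particular, $T_\epsilon\ge(\kappa+b/\epsilon)/17$ for every pair $(\pi,r)$.

**Variance.** Take the pair attaining $J_\epsilon$. If $v/\epsilon^2\le10^5(\kappa+b/\epsilon)$, the last bound already gives $T_\epsilon\ge cJ_\epsilon$. Otherwise, let $x$ attain $v$ and set
$$Q_s(y)=P_s(y)(1+t_{s,y}),\qquad t_{s,y}=\frac{3\epsilon}{v}\cdot\frac{\gamma G(x,s)\rho(s,y)}{\omega_s}.$$
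The $t_{s,y}$ are centered under $P_s$, and $|t_{s,y}|\le3\epsilon b/v\le1/2$. So $Q$ is a kernel with $P\ll Q$. Using $-\log(1+t)\le-t+t^2$, its weighted divergence is at most $k=9\epsilon^2/v$.

Direct substitution gives $(Gu_0)(x)=3\epsilon$. By (11), $\theta\le9\cdot10^{-5}$ and $\|u_0\|_*\le7\epsilon$. The remainder in Lemma B.4 is thus below $\epsilon$, and $Q$ is an alternative model. Hence $T_\epsilon\ge v/(9\epsilon^2)\ge cJ_\epsilon$.

**The gap to $U_\epsilon$.** Since $|\rho|\le\Delta\le H$ and $G(s,s)\ge1$, inequality (12) gives $U_\epsilon\le(8H^3/\epsilon)T_\epsilon$.

For tightness, take a cycle of $2H$ states, with one action that advances and one that stays. The single target policy advances, and the single reward is the indicator of $H$ consecutive states. All variances vanish, $G(s,s)=1/(1-\gamma^{2H})\le2$, and
$$\mathrm{sp}(V)\ge H\,\frac{1-\gamma^H}{1+\gamma^H}\ge0.46H .$$
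So (1) holds. As $\max_y|\rho(s,y)|\ge\mathrm{sp}(V)/2$ for each $s$, we get $T_\epsilon\asymp H/(\epsilon\min_s\omega_s)$ and $U_\epsilon\asymp H^4/(\epsilon^2\min_s\omega_s)$. ∎

## C. Analysis of the Algorithms

### C.1 Proof of Theorem 5.1

For each pilot round, draw in advance the transitions that would fill its quotas. Call the round *good* if all its quotas are at most $2m$ and the resulting kernel satisfies $h(P,\tilde P)\le c_1\sqrt{\beta/m}$. By Lemma B.1 and (F1), it fails to be good with probability at most $p(\bar D)$. In a good round, (2) gives
$$\|P-\tilde P\|\le\nu:=\alpha/(S\bar D).$$

**Part 1: cost of the pilot.** Suppose $\bar D\ge D$. While some pair is unknown, some policy plays an unknown pair within $2\bar D+1$ steps with probability at least $1/2$, by Markov's inequality.

If all currently known rows are $\nu$-accurate, the success probability of any policy differs by at most $\bar D\nu\le\alpha$ between the true and estimated models. The chosen excursion then succeeds with conditional probability at least $1/4$.

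A good round needs at most $2SAm$ successes. Its kernel has diameter at most $2\bar D$ by Lemma B.2(ii). By a Chernoff bound and $p(\bar D)\le1/200$, each round with $\bar D\ge D$ is therefore accepted with conditional probability at least $0.99$.

A round costs at most $C\bar DSA\,m(\bar D)$ steps, and $\bar D\,m(\bar D)$ grows by a factor of at most $16$ per round. Summing a geometric series,
$$\mathbb E\Big[\sum_{\text{rounds run}}\bar DSA\,m(\bar D)\Big]\le C\,DSA\,m(D).\tag{13}$$

**Part 2: cost of collection after a good round.** Condition on the pilot and on $n$, and suppose the accepted round is good. Draw in advance the transitions to be recorded. Their counts $Y_{z,y}$ are independent Poisson variables with means $n_zP_z(y)$.

View these transitions as edges of a directed multigraph on the states. The *surplus* of a state is its in-degree minus its out-degree among unused edges. Let $I$ be the initial sum of positive surpluses. The initial surplus of $s$ has mean $-\partial_Pn(s)$, and the variances of the surpluses sum to at most $2|n|$. Since $n$ is a flow of $\tilde P$,
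$$\mathbb EI\le\nu|n|+\sqrt{2S|n|}.$$

Each recording run starts at the current target $x$ and ends at a state $y$ with no unused outgoing edge.

- If $y=x$, then $x$ is finished and no surplus changes.
- If $y\ne x$, the surplus of $y$ was positive and drops by one. The surplus of $x$ rises by one, and the others are unchanged.

So the sum of positive surpluses never exceeds $I$. Each run of the second kind lowers its part outside $x$ by one. At most $I+1$ runs therefore start from each $x$.

By Lemma B.2(ii), each trip to a target takes at most $4\bar D$ steps in conditional expectation. Without the time limit, the expected collection time is thus at most
$$|n|+4\bar DS\Big(1+\nu|n|+\sqrt{2S|n|}\Big)\le(1+14\alpha)|n|\le2|n|.\tag{14}$$
Here we used $|n|\ge Sm\ge S^3\bar D^2/\alpha^2$. By Markov's inequality, the time limit interrupts collection with probability at most $\alpha\delta$.

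By (8) and the choice of the design,
$$\mathbb E\big[\,|n|\ \big|\ \text{pilot}\big]\le(1+C\alpha)\frac{\Gamma_\delta(P)}{\epsilon^2}+C\bar DSAm.\tag{15}$$

**Part 3: cost of collection after a bad round.** By (5) and Lemma 4.1(a), the counts $16H^4\beta\,\mathbf 1$ have risk at most $\alpha\delta$ at level one. Extending them to a flow shows that every accepted $\tilde P$ satisfies
$$\Gamma_{(1-4\alpha)\delta}(\tilde P)\le48\bar DSAH^4\beta.\tag{16}$$
Thus $\mathbb E[\,|n|\mid\text{pilot}]\le C\bar DSA\,m(\bar D)H/\epsilon$ in all cases. Because of the time limit, bad accepted rounds contribute at most
$$\sum_{\bar D=2,4,\dots}p(\bar D)\cdot\frac{C\bar DSA\,m(\bar D)H}{\alpha\delta\epsilon}=CSA\sum_{\bar D=2,4,\dots}\frac{m(\bar D)}{\bar D^3}\le CSA\,m(1).$$
Together with (13)–(15), this proves the bound on $\mathbb E_P[\tau]$. In particular, the algorithm stops almost surely.

**Part 4: correctness.** Given the pilot and $n$, couple the recorded counts with $\xi$ by Lemma B.1. The conditional law of $\xi$ is standard Gaussian, so $\xi$ is independent of the pilot and of $n$.

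Suppose the accepted round is good, collection finishes, and $\|\xi\|_2^2\le\beta$. By Lemma 4.1(a,b), Lemma B.1, (2) and (7), the loss is at most
$$\Psi_P(\Xi_{P,n})+\alpha\epsilon/2\le\Psi_{\tilde P}(\Xi_{\tilde P,n})+\alpha\epsilon .$$
By the choice of the design and (F2), the right side exceeds $\epsilon$ with probability at most $(1-3\alpha)\delta$.

The three excluded events add at most $\sum_{\bar D}p(\bar D)\le\alpha\delta/15$, $\alpha\delta$ and $\alpha\delta$, respectively. The total is at most $\delta$. ∎

### C.2 Proof of Proposition 5.2

**Convexity.** The set $\{\xi:\Psi_P(\Xi_{P,n}(\xi))\le1\}$ is obtained from a fixed symmetric convex set by multiplying block $z$ by $\sqrt{n_z}$.

Cordero-Erausquin, Fradelizi and Maurey (2004) proved that, for every symmetric convex $\mathcal K\subset\mathbb R^d$, the Gaussian measure of $\mathrm{diag}(e^{t_1},\dots,e^{t_d})\mathcal K$ is log-concave in $(t_1,\dots,t_d)$. So the positive vectors of risk at most $t$ are closed under weighted geometric means. Arithmetic means are larger, so by (F2) this set is convex. The flow constraints are linear.

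**Reduction to concave programs.** Work in $\tilde P$. If $\Psi_{\tilde P}(\Xi_{\tilde P,n})$ vanishes identically, any small flow suffices. Otherwise, let $u_t(n)$ be its $(1-t)$-quantile and put $F_t=u_t^{-2}$. The function $F_t$ is positive, nondecreasing, homogeneous of degree one, and has convex superlevel sets. It is therefore concave. The infimum mass of a flow of risk at most $t$ is $1/\sup_{\Omega(\tilde P)}F_t$.

Let $L=\lceil1/(\alpha\delta)\rceil$. Rounding the risk of each flow in a design up to a multiple of $1/L$ adds at most $\alpha\delta$. It suffices to find a nearly cheapest flow for each $t\in\{1/L,\dots,1-1/L\}$, use a negligible flow for $t=1$, and choose the mixture by a linear program.

For each $t$, maximize $F_t(\omega+\eta\mathbf 1)$ over the closure of $\Omega(\tilde P)$, where $\eta=\alpha/(12\bar DSA)$. By Lemma B.2, $\omega+\eta\mathbf 1$ extends to a flow of mass at most $1+\alpha/4$. On vectors with entries in $[\eta/2,2]$, monotonicity and homogeneity show that $F_t/F_t(\mathbf 1)$ lies in $[\eta/2,2]$ and is $C/\eta$-Lipschitz in the sup norm.

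**Evaluating $F_t$.** Let $\zeta(t)$ be the standard normal $(1-t)$-quantile. Gaussian isoperimetry gives
$$u_{t-x}\le u_t+\sqrt{v(n)}\,\big(\zeta(t-x)-\zeta(t)\big),$$
and the domination in Appendix B.2 gives $\sqrt{v(n)}\,\zeta(t/2)\le u_t$. So $u_{t-x}\le(1+CL^2x)u_t$ when $t-x$ and $t$ lie in $[\frac1{2L},1-\frac1{2L}]$.

An empirical quantile of polynomially many draws therefore estimates $F_t$ to any inverse-polynomial relative precision. Each draw needs $2|\Pi||\mathcal X|$ oracle calls, because $\dot V^\pi_{\tilde P,r}$ is linear in $r$.

Projected gradient ascent on a smoothed objective (Flaxman et al., 2005) now finds a maximizer within a factor $1+\alpha/4$ using polynomially many such estimates. Scale the resulting flow by an upper estimate of $u_t^2/((1-\alpha)\epsilon)^2$.

Repetition makes the overall failure probability at most $p(\bar D)$. If the result costs more than the suitably scaled uniform design behind (16), use that design instead. A solver failure is then charged like a bad pilot round in Parts 3 and 4. ∎

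### C.3 Proof of Theorem 5.3

For $j=1,2,\dots$, run the following block with fresh data.

1. Play uniformly for $2^j$ steps and form the empirical kernel $\tilde P$. If some pair is unvisited or $\tilde P$ is not communicating, go to the next block.
2. Let $\omega_u$ be the stationary state–action law of the uniform policy in $\tilde P$. Minimize $J_\epsilon(\omega;\tilde P)$ over $\omega\in\Omega(\tilde P)$ with $\omega\ge\omega_u/2$.
3. Play the policy $\omega_{s,a}/\sum_b\omega_{s,b}$ for $2^j$ steps, obtaining counts $N$ and an empirical kernel $\hat P$.
4. If $N>0$ and $256\,J_\epsilon(N;\hat P)\,B_j<1$, return the plug-in answer of $\hat P$. Here
$$B_j=\log(2^j/\delta)+(S-1)\sum_z\log\Big(e\Big[1+\frac{N_z}{S-1}\Big]\Big).$$

**Correctness.** We use the deviation inequality of Jonsson et al. (2020), in the form used by Al Marjani et al. (2021) and Russo and Pacchiano (2025). Under any sampling rule,
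$$\mathbb P\Big(\sum_zN_z\mathrm{KL}(\hat P_z,P_z)\ge B_j\Big)\le2^{-j}\delta .$$
If block $j$ returns a wrong answer, then $P$ is an alternative to $\hat P$ at accuracy $\epsilon/2$. By Theorem 4.6 and $J_{\epsilon/2}\le4J_\epsilon$, the sum above is at least $1/(256J_\epsilon(N;\hat P))>B_j$. A union bound over $j$ bounds the error probability by $\delta$.

**Sample complexity.** Let $J^\star=\inf_{\Omega(P)}J_\epsilon(\cdot\,;P)\ge1$. The limits below hold in probability as $j\to\infty$, from any initial state, and do not depend on $\delta$.

We have $\tilde P\to P$, so $\omega_u$ stays bounded away from zero. The function $J_\epsilon$ is continuous for positive $\omega$. It is also nonincreasing and homogeneous of degree $-1$ in $\omega$. Extend a near-minimizer for $P$ to a flow of $\tilde P$ by Lemma B.2, normalize it, and average it with $\omega_u$. This shows that the chosen $\omega$ satisfies $J_\epsilon(\omega;\tilde P)\le2J^\star+o(1)$.

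The policies in step 3 give every action a probability bounded away from zero. They induce a compact family of irreducible chains. On this family, the stationary law is uniformly continuous and the ergodic theorem holds uniformly. Hence $2^{-j}N-\omega\to0$ and $\hat P\to P$.

For all large $j$, we therefore have $J_\epsilon(N;\hat P)\le3J^\star2^{-j}$ with conditional probability at least $3/4$. Also $B_j\le\log(1/\delta)+O(j)$. So, for small $\delta$, every block with $2^j\ge1000J^\star\log(1/\delta)$ stops with conditional probability at least $3/4$. Summing the block lengths gives $\mathbb E_P[\tau]\le CJ^\star\log(1/\delta)$. The same argument gives almost sure stopping for every $\delta$. Under (1), Theorem 4.6 gives $J^\star\le CT^\star_\epsilon$. ∎
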